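# Blending Safety Layers for Overlapping Ellipsoids: Existence and a Depth Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural controller may have to choose its action from a nonconvex set. We consider unions of overlapping ellipsoids and ask when their individual safety layers can be blended into one continuous layer. This layer must always be feasible and may move a feasible proposal by at most $\varepsilon$. We show that blending is possible exactly when the nerve of the ellipsoids is contractible. In that case we construct a layer from additions and multiplications, and we show that the optimal depth for a fixed set is $(1+o(1))\log_2(1/\varepsilon)$. Our main result concerns the dependence on the set, whose overlap we measure by a margin $\delta$. With at most three outputs, depth $O(\log(1/(\delta\varepsilon)))$ suffices for any number of ellipsoids. With four outputs, some unions of $O(1/\delta)$ ellipsoids admit layers of every accuracy, yet the depth needed for $\varepsilon=1/40$ is a tower of exponentials of height $\log_2(1/\delta)-O(1)$. With five outputs, existence is undecidable and the depth has no computable bound. Combined with a recent preprint on 2-complexes, our construction extends this last statement to four outputs.

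**Keywords:** safety filters, hard output constraints, nonconvex constraints, polynomial networks, depth lower bounds, Lipschitz retractions

## 1 Introduction

A learned policy gives no assurance that its command is admissible. A safety layer supplies this assurance inside the network, so that training and deployment use the same corrected command (Dalal et al., 2018). For one ellipsoidal constraint, Findeisen et al. (2026) showed that additions and multiplications suffice. They unroll the iteration of Schlor et al. (2025) into a network with square activations whose output is feasible at every depth. They leave open how the layers of several overlapping ellipsoids can be blended without losing feasibility.

We consider this question for arbitrary finite unions without tangential contacts. An average of feasible outputs can leave the union, and the Euclidean projection onto a nonconvex union is discontinuous. We first determine when a continuous layer exists and give a polynomial realization whenever it does. We then ask how deep that realization must be. The answer changes abruptly between three and four outputs.

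| Number of outputs | Worst-case depth over contractible unions with margin $\delta$ |
|---|---|
| $n\le3$ | $O(\log(1/(\delta\varepsilon)))$ (Theorem 7) |
| $n\ge4$ | at least a tower of height $\log_2(1/\delta)-O(1)$, for $\varepsilon=1/40$ (Theorem 9) |
| $n\ge5$, and $n=4$ given a recent preprint | no computable bound, for $\varepsilon=\delta/2$ (Theorem 11) |

Radial scaling enforces convex constraints (Tordesillas et al., 2023). Homeomorphic projection treats sets homeomorphic to a ball by a learned change of coordinates and bisection (Liang et al., 2024). ShardNet handles unions of polyhedra by selecting one piece and projecting onto it (Chung and Kousik, 2026). That selection is discontinuous, and our lower bounds measure the cost of removing it.

The link between continuous retractions and contractibility is classical (Borsuk, 1967), and a similar condition governs continuous preference aggregation (Chichilnisky and Heal, 1983). Our contribution is the exactly feasible polynomial construction and the depth bounds. The upper bound uses the controlled homotopies of Chambers et al. (2018). The lower bounds use the group presentations of Lishak (2017), with related examples due to Bridson (2015). Deriving geometric lower bounds from decision problems for groups is an idea of Nabutovsky (1995), carried to dimension four by Lishak and Nabutovsky (2017).

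Section 2 constructs the layer and characterizes its existence. Section 3 proves the bounds in the table.

## 2 Safety layers for a union of ellipsoids

Let $\mathbb B$ be the closed unit ball in $\mathbb R^n$. After scaling, the network proposal $z$ ranges over $\mathbb B$, and the feasible set is
$$
\mathcal C=\bigcup_{i=1}^m\mathcal E_i\subset\tfrac12\mathbb B,\qquad \mathcal E_i=\{u:g_i(u)\le1\},\qquad g_i(u)=(u-v_i)^\top M_i(u-v_i),
$$
with $M_i\succ0$. Write $d_i(z)=\operatorname{dist}(z,\mathcal E_i)$. Constants $c_n$ depend only on $n$ and may change between occurrences.

The *nerve* $\mathcal N$ is the simplicial complex of nonempty index sets $I$ with $\bigcap_{i\in I}\mathcal E_i\ne\emptyset$. By the nerve theorem, a finite union of compact convex sets is homotopy equivalent to its nerve (see Bauer et al., 2023).

The family has *margin* $\delta>0$ if, whenever one ball of radius $\delta$ meets all $\mathcal E_i$ with $i\in I$, there is a point $c_I$ with
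$$c_I+\delta\mathbb B\subset\mathcal E_i\qquad\text{for all }i\in I.$$
Every smaller positive number is then also a margin. By compactness, a positive margin exists exactly when every nonempty intersection has interior.

An *$\varepsilon$-layer* is a continuous map $S:\mathbb B\to\mathcal C$ with $\|S(z)-z\|\le\varepsilon$ for all $z\in\mathcal C$. Feasibility is thus exact, and only the preservation of feasible proposals is approximate.

A *blending rule* is a continuous map $\beta(\lambda,u_1,\dots,u_m)\in\mathcal C$, defined for probability vectors $\lambda$ and outputs $u_i\in\mathcal E_i$. It must return $u$ whenever $u_i=u$ for all $i$ with $\lambda_i>0$.

Polynomial layers are realized by affine maps and square activations, with skip connections allowed. The *size* is the number of square neurons, and the *depth* is the largest number of them on a path. Two squares give one product. Hence depth $D$ realizes exactly the polynomials of degree at most $2^D$, and two neurons for each possible monomial suffice.

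### 2.1 Radial correction toward a moving center

We use one consequence of convexity throughout. For $0\le t\le1$ and $\gamma\ge0$,
$$
c+\delta\mathbb B\subset\mathcal E_i,\quad d_i(z)\le t\delta-\gamma
\quad\Longrightarrow\quad z+t(c-z)+\gamma\mathbb B\subset\mathcal E_i. \tag{1}
$$
Indeed, let $z'$ be the point of $\mathcal E_i$ nearest to $z$. Then $\mathcal E_i$ contains the ball of radius $t\delta$ about $(1-t)z'+tc$, and this point is within $d_i(z)$ of $z+t(c-z)$.

We also use Jackson's theorem: for $L\ge1\ge\eta>0$, an $L$-Lipschitz map $\mathbb B\to\mathbb R^n$ is uniformly within $\eta$ of a polynomial of degree at most $c_nL/\eta$ (Newman and Shapiro, 1964).

**Lemma 1 (Local centers and feasible approximation).** *Let the family have margin $\delta$.*

*(a) There is a $(c_n/\delta)$-Lipschitz map $w:\mathbb R^n\to\frac12\mathbb B$ such that $w(z)+\delta\mathbb B\subset\mathcal E_i$ whenever $d_i(z)\le\delta/2$.*

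*(b) For $L\ge1\ge\eta>0$, every $L$-Lipschitz map $f:\mathbb B\to\mathcal C$ is within $\eta$ of a polynomial map $\mathbb B\to\mathcal C$ of degree at most $c_nL/(\delta^2\eta)$.*

*Proof.* Take a cubical grid of mesh $\delta/(2\sqrt n)$. At a grid point $x$, put $w(x)=c_I$ for $I=\{i:d_i(x)\le\delta\}$, or $w(x)=0$ if $I$ is empty. Interpolate multilinearly. If $d_i(z)\le\delta/2$, then $i$ belongs to the index set of every corner of the grid cube containing $z$. Convexity gives (a).

For (b), put $\tilde f=f+\frac\eta2(w\circ f-f)$. This map is $(c_nL/\delta)$-Lipschitz and within $\eta/2$ of $f$. By (1), $\tilde f(z)+\frac{\eta\delta}2\mathbb B\subset\mathcal C$. Apply Jackson's theorem with accuracy $\eta\delta/2$. ∎

The center $w$ is useful only near $\mathcal C$. When $\mathcal N$ is contractible, we can construct a center that works for every proposal. Let $\operatorname{clip}$ denote truncation to $[0,1]$, and set
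$$b_i(z)=\operatorname{clip}\big((g_i(z)-1)/\delta\big).$$
The semiaxes of $\mathcal E_i$ are at most $1/2$, so scaling toward $v_i$ shows that $d_i\le\max(0,g_i-1)$. Thus $b_i(z)<1$ implies $d_i(z)\le\delta b_i(z)$. By the margin condition, $\{i:b_i(z)<1\}$ is empty or belongs to $\mathcal N$.

Consider the compact polyhedron
$$Z=\{b\in[0,1]^m:\ \min_ib_i\le\tfrac12,\ \{i:b_i<1\}\in\mathcal N\}.$$
For $b\in Z$ and $I\in\mathcal N$, let $\omega_I(b)$ be twice the length of the interval
$$\{s\in[\tfrac12,1):\{i:b_i\le s\}=I\}.$$
These weights are continuous and piecewise linear, and they sum to one. The sets $I$ with positive weight form a chain under inclusion. Each of them contains every $i$ with $b_i\le1/2$.

The probability vectors supported on chains form the barycentric subdivision $\mathcal N'$ of $\mathcal N$. If $\mathcal N$ is contractible, then $\omega:Z\to\mathcal N'$ extends continuously to $[0,1]^m$. By relative simplicial approximation, the extension can be taken piecewise linear. It depends only on $\mathcal N$. For $0\le\varepsilon\le1$ define
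$$
\begin{aligned}
v(z)&=\sum_{I\in\mathcal N}\omega_I(b(z))\,c_I,\qquad t(z)=\max\big\{\tfrac\varepsilon2,\ \min\{1,\,2\min_ib_i(z)\}\big\},\\
R_\varepsilon(z)&=z+t(z)\,(v(z)-z).
\end{aligned} \tag{2}
$$

**Lemma 2 (Feasibility with clearance).** *For every $z\in\mathbb R^n$ we have $R_\varepsilon(z)+\frac{\varepsilon\delta}4\mathbb B\subset\mathcal C$. For $z\in\mathcal C$ we have $\|R_\varepsilon(z)-z\|\le\varepsilon/2$. In particular, $R_0$ is a locally Lipschitz retraction onto $\mathcal C$.*

*Proof.* If $t=1$, then $R_\varepsilon(z)=v(z)$ is a convex combination of points $c_I$ along a chain. For any $i$ in the smallest member of the chain, $v(z)+\delta\mathbb B\subset\mathcal E_i$.

If $t<1$, choose $i$ minimizing $b_i$. Then $b_i\le t/2<1/2$, so $b(z)\in Z$ and again $v(z)+\delta\mathbb B\subset\mathcal E_i$. Since $d_i(z)\le t\delta/2$, (1) applies with $\gamma=t\delta/2\ge\varepsilon\delta/4$.

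Finally, on $\mathcal C$ we have $t=\varepsilon/2$ and $\|v(z)-z\|\le1$. ∎

### 2.2 Existence, size and projection error

The clearance in Lemma 2 lets us replace the piecewise linear operations by polynomial blocks and keep exact feasibility.

**Theorem 3 (Existence and size).** *For a family with margin $\delta$, the following are equivalent.*

1. *The nerve $\mathcal N$ is contractible.*
2. *A blending rule exists.*
3. *A $(\delta/2)$-layer exists.*
4. *A polynomial $\varepsilon$-layer exists for every $\varepsilon>0$.*

*If they hold and $\varepsilon\le1/2$, there is a polynomial $\varepsilon$-layer of size at most $(m+2)n+K\log(1/(\delta\varepsilon))$, where $K$ depends only on $\mathcal N$.*

*Proof.* $1\Rightarrow2$. Take $\beta=R_0(\sum_i\lambda_iu_i)$.

$2\Rightarrow3$. Put $s=\delta/2$ and $z'=z+s(w(z)-z)$. Let $u_i$ be the projection of $z'$ onto $\mathcal E_i$. Take $\lambda_i$ proportional to $\max\{0,\ s\delta+\min_jd_j(z)-d_i(z)\}$. Then $S(z)=\beta(\lambda,u_1,\dots,u_m)$ is continuous and feasible. If $z\in\mathcal C$ and $\lambda_i>0$, then $d_i(z)<s\delta\le\delta/2$, and (1) gives $u_i=z'$. Hence $S(z)=z'$, which is within $\delta/2$ of $z$.

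$3\Rightarrow1$. Let $d=\min_id_i$. By (1), the map $z\mapsto z+(d(z)/\delta)(w(z)-z)$ retracts $\{d\le\delta/2\}$ onto $\mathcal C$. Apply it to the segment from $z\in\mathcal C$ to $S(z)$. This gives a homotopy in $\mathcal C$ from the identity to $S|_{\mathcal C}$. The latter map extends over $\mathbb B$ and is therefore homotopic to a constant. Thus $\mathcal C$ and $\mathcal N$ are contractible.

$4\Rightarrow3$ is immediate.

$1\Rightarrow4$. We use the Newton–Schulz sign iteration, which is also used for encrypted comparison (Cheon et al., 2020):
$$s_0=x,\qquad s_{\ell+1}=\tfrac12s_\ell(3-s_\ell^2).$$
For $0<x<1$ the iterates stay in $(0,1)$. Each step multiplies $s/(1-s)$ by $(3-s^2)/(2-s-s^2)\ge3/2$, so $1-s_\ell\le(2/3)^\ell/x$. By symmetry and continuity,
$$\big|\,|x|-xs_\ell(x)\big|\le(2/3)^\ell\qquad(|x|\le1). \tag{3}$$

A continuous piecewise linear function on a cube is a maximum of minima of affine functions (Ovchinnikov, 2002). Therefore $t$ and all $\omega_I$ are computed from $\varepsilon$ and the numbers $(g_i-1)/\delta$ by a circuit of affine maps and absolute values that depends only on $\mathcal N$.

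All semiaxes are at least $\delta$, so these inputs are bounded by $4\delta^{-3}$ on $\mathbb B$. Every value in the circuit is then bounded by $\mu/2$, where $\mu=K_1\delta^{-3}$. Replace each $|x|$ by $xs_\ell(x/\mu)$. By (3) and induction over the gates, every value changes by at most $K_2\mu(2/3)^\ell$, provided this number is at most $\mu/2$. Here $K_1$ and $K_2$ depend only on $\mathcal N$.

Some $\ell=O_{\mathcal N}(\log(1/(\delta\varepsilon)))$ thus changes the output of (2) by at most $\varepsilon\delta/4$. By Lemma 2 the result is an $\varepsilon$-layer. The functions $g_i$ use $mn$ squares, the product $t(v-z)$ uses $2n$, and the circuit uses $O_{\mathcal N}(\ell)$. ∎

A layer can also reproduce the Euclidean projection away from proposals at which two ellipsoids are equally near.

**Corollary 4 (Projection error and optimal depth).** *Fix a family with positive margin and contractible nerve. Let $\mathcal K\subset\mathbb B\setminus\mathcal C$ be a compact set whose points each have a unique nearest ellipsoid. As $\varepsilon\to0$, there are polynomial $\varepsilon$-layers of depth $\log_2(1/\varepsilon)+O(1)$ that are within $\varepsilon$ of the Euclidean projection on $\mathcal C\cup\mathcal K$. Every polynomial $\varepsilon$-layer has depth at least $(1-o(1))\log_2(1/\varepsilon)$.*

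*Proof.* The set $\mathcal C\cup\mathcal K$ is a finite disjoint union of compact sets on each of which the projection is $1$-Lipschitz. The projection is therefore Lipschitz on it. Extend it to a Lipschitz map on $\mathbb B$, compose with $R_0$, and apply Lemma 1(b). The resulting degree is $O(1/\varepsilon)$.

Conversely, let $S$ be an $\varepsilon$-layer of degree $d$. Fix a unit vector $e$ and a maximizer $u_0$ of $e^\top u$ on $\mathcal C$. Put
$$q(s)=e^\top\big(S(u_0+se)-u_0\big)-s,\qquad |s|\le\tfrac12 .$$
Feasibility gives $|q|\le2$ and $q(s)\le-s$. The vector $e$ is the outer normal of an ellipsoid at $u_0$, so $|q|\le\varepsilon$ on a fixed interval $[-s_0,0]$.

Fix $k\ge2$ and set $h=2^k\varepsilon$. For small $\varepsilon$, the $k$th difference of $q$ at $h,0,-h,\dots,-(k-1)h$ has modulus at least $h-(2^k-1)\varepsilon=\varepsilon$. By Bernstein's inequality, $|q^{(k)}|=O_k(d^k)$ on $[-\frac14,\frac14]$, so this difference is $O_k((hd)^k)$. Hence $d=\Omega_k(\varepsilon^{-1+1/k})$ for every $k$. ∎

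**Remark 5 (A chain of ellipsoids).** Suppose that $m\ge2$ and that $\mathcal E_i$ meets $\mathcal E_j$ exactly when $|i-j|\le1$. Put $p_i=c_{\{i,i+1\}}$ and $p_0=p_1$. The center in (2) can then be replaced by
$$
v=p_0+\sum_{i=1}^{m-1}\operatorname{clip}(\theta-i+1)\,(p_i-p_{i-1}),\qquad \theta=\max_i\,(i-1)\min\{1,2-2b_i\}.
$$
The ball $v+\delta\mathbb B$ always lies in one ellipsoid. It lies in $\mathcal E_i$ when $b_i\le1/2$, since then $i-1\le\theta\le i$. Lemma 2 uses only these two properties. A chain therefore needs only $O(m)$ absolute values, in any dimension.

## 3 Required depth and the number of outputs

The constants in Section 2 depend on the nerve or on the set. We now ask for bounds that hold for all contractible families with a given margin.

### 3.1 At most three outputs

In three dimensions, a contractible polyhedron has a neighborhood bounded by a sphere. Planar graph drawing parameterizes this sphere with polynomial distortion, however it is embedded.

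**Lemma 6 (Retraction with polynomial Lipschitz constant).** *Let $M\ge2$ be an integer. Let $P\subset[-1,1]^3$ be a contractible union of three-dimensional convex polytopes with vertices in $M^{-1}\mathbb Z^3$. There is a retraction of $[-2,2]^3$ onto $P$ with Lipschitz constant $M^{O(1)}$. The exponent is absolute.*

*Proof.* Call a quantity *controlled* if it is at most $M^{O(1)}$. Call a map controlled if it stretches the lengths of paths by at most a controlled factor.

*Triangulation.* Cut the cube by all planes spanned by its points in $M^{-1}\mathbb Z^3$. The resulting complex has a controlled number of cells and contains $P$ as a subcomplex. By Cramer's rule, its vertices have rational coordinates with controlled denominators.

In each $j$-cell choose the average of $j+1$ affinely independent vertices, and form the derived subdivision at these points. In this triangulation $P$ is full: a simplex whose vertices lie in $P$ lies in $P$. Denominators are still controlled, so each tetrahedron has volume at least $M^{-O(1)}$. The barycentric coordinate functions $\beta_a$ of the vertices $a$ thus have controlled Lipschitz constants. Where the denominators are nonzero, define
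$$
\tau=\sum_{a\notin P}\beta_a,\qquad \pi=\frac1{1-\tau}\sum_{a\in P}\beta_a\,a,\qquad \nu=\frac34\,\pi+\frac1{4\tau}\sum_{a\notin P}\beta_a\,a .
$$
The set $U=\{\tau\le1/4\}$ is a regular neighborhood of $P$ (Rourke and Sanderson, 1972, Chapter 3), and $\pi$ is a controlled retraction of $U$ onto $P$. Since $U$ is a compact contractible 3-manifold, duality shows that its boundary $\Sigma=\{\tau=1/4\}$ is a 2-sphere. On $\{1/4\le\tau\le3/4\}$ the map $\nu$ is a controlled retraction onto $\Sigma$. The segment from $\nu(x)$ to $x$ lies in one simplex and hence in $\{\tau\ge1/4\}$.

*Parameterization of $\Sigma$.* The surface $\Sigma$ consists of triangles and convex quadrilaterals. Adding diagonals gives a triangulation with a controlled number $V$ of vertices, all with controlled denominators.

Every plane graph on $V$ vertices has a straight-line drawing on an integer grid of side $O(V)$ (de Fraysseix et al., 1990). Draw this triangulation with one face as the outer face. The remaining faces tile a planar triangle $T$, and each has area at least $1/2$. Map them affinely onto their drawings, and map the outer face affinely onto a second copy of $T$. This is a homeomorphism from $\Sigma$ onto the double of $T$, controlled in both directions. A controlled affine change of $T$, with controlled inverse, and a fixed bi-Lipschitz map take this double to the round sphere. We obtain $\varphi:\Sigma\to\mathbb S^2$ with $\varphi$ and $\varphi^{-1}$ controlled.

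*Extension to the exterior.* Choose $p\in P$ and let $\rho(x)=(x-p)/\|x-p\|$. Since $\tau(p)=0$, the set $\{\tau\ge1/4\}$ has distance at least $M^{-O(1)}$ from $p$, and $\rho$ is controlled there. The point $p$ lies inside $\Sigma$, so $\rho|_\Sigma$ has degree $\pm1$. After composing $\varphi$ with a reflection if necessary, $\rho\circ\varphi^{-1}$ has degree one and is homotopic to the identity.

Two homotopic $L$-Lipschitz maps $\mathbb S^2\to\mathbb S^2$, with $L\ge1$, are joined by an $O(L)$-Lipschitz homotopy on $\mathbb S^2\times[0,1]$ (Chambers et al., 2018, Theorem B). Hence there is a controlled homotopy $\Phi$ from the identity to $\rho\circ\varphi^{-1}$. With $\tau=\tau(x)$, define
$$
\tilde r(x)=\begin{cases}
x,&\tau\le\frac14,\\
\varphi^{-1}\big(\Phi(\varphi(\nu(x)),\,4\tau-1)\big),&\frac14\le\tau\le\frac12,\\
\varphi^{-1}\big(\rho((3-4\tau)\nu(x)+(4\tau-2)x)\big),&\frac12\le\tau\le\frac34,\\
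\varphi^{-1}(\rho(x)),&\tau\ge\frac34 .
\end{cases}
$$
The formulas agree on their overlaps, take values in $U$, and are controlled. Since the cube is convex, $\pi\circ\tilde r$ has a controlled Lipschitz constant. It fixes $P$. ∎

**Theorem 7 (Logarithmic depth).** *Let $n\le3$ and $0<\varepsilon\le1/2$. Every family with margin $\delta$ and contractible nerve has a polynomial $\varepsilon$-layer of depth $O(\log(1/(\delta\varepsilon)))$ and size $(\delta\varepsilon)^{-O(1)}$. The constants are absolute and do not depend on the number of ellipsoids.*

*Proof.* Put $s=\varepsilon/2$, $M=\lceil3/(s\delta)\rceil$ and $h=1/M$. Define
$$P_i=\operatorname{conv}\{x\in h\mathbb Z^n:x+h\mathbb B\subset\mathcal E_i\},\qquad P=\bigcup_iP_i .$$
Then $P_i+h\mathbb B\subset\mathcal E_i$. If $x+3h\mathbb B\subset\mathcal E_i$, then $P_i$ contains every grid cube containing $x$, because $1+\sqrt n<3$. In particular, $P_i$ has interior and contains $c_I$ whenever $i\in I\in\mathcal N$. The polytopes therefore have nerve $\mathcal N$, and $P$ is contractible.

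Apply Lemma 6 to $P\times[0,1]^{3-n}$. Restricting and projecting gives a retraction $r:[-2,2]^n\to P$ with Lipschitz constant $M^{O(1)}$.

By (1) with $\gamma=s\delta\ge3h$, the map $\kappa(z)=z+s(w(z)-z)$ sends $\mathcal C$ into $P$. It also sends $\mathbb B$ into $\mathbb B$. Thus $r\circ\kappa:\mathbb B\to P$ has Lipschitz constant $M^{O(1)}$ and moves points of $\mathcal C$ by at most $s$.

Jackson's theorem gives a polynomial of degree $M^{O(1)}$ within $h$ of $r\circ\kappa$. Its values lie in $P+h\mathbb B\subset\mathcal C$, and its error on $\mathcal C$ is at most $s+h\le\varepsilon$. The degree bound gives the depth and the size. ∎

### 3.2 Four outputs

For the lower bounds we construct polyhedral feasible sets and then replace them by unions of ellipsoids. In the next lemma the margin is defined as before, without the normalization $\mathcal C\subset\frac12\mathbb B$.

**Lemma 8 (Replacing a complex by balls).** *Let $X\subset\mathbb R^n$ be a finite complex of rational simplices, or a finite subcomplex of the unit cubical lattice. There is a finite family of rational balls with positive margin whose union contains $X$, lies within distance $1/4$ of $X$, and is homotopy equivalent to $X$. In the cubical case, the margin is at least $1/c_n$ and there are at most $c_n$ balls per cell.*

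*Proof.* To each cell $F$ we assign finitely many balls of radius less than $1/4$, centered in $F$, with three properties.

- (a) A ball of $F$ meets a cell $F'$ only if $F\subset F'$.
- (b) Balls of $F$ and $F'$ meet only if one of these cells contains the other.
- (c) The cell $F$ is covered by the interiors of the balls of its faces, including $F$ itself.

Proceed by increasing dimension. The part of $F$ not yet covered is a compact subset of its relative interior. It is disjoint from every cell not containing $F$. By (a), it is also disjoint from the earlier balls of cells not contained in $F$. Covering these parts by sufficiently small rational balls preserves (a) and (b) and gives (c).

Now multiply all radii by a rational factor slightly greater than one, which preserves (a)–(c) and the bound on the radii. Each subfamily has a nonempty intersection without interior for at most one factor. Avoiding these values gives a positive margin.

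For a subcomplex $Y$, let $\mathcal C_Y$ be the union of the balls of its cells. By (b), $\mathcal C_Y\cap\mathcal C_{Y'}=\mathcal C_{Y\cap Y'}$. The projection onto a closed cell $F$ does not increase the distance to any center in $F$. Moving straight toward this projection therefore deformation retracts $\mathcal C_F$ onto $F$. All these sets are compact and semialgebraic, so the gluing lemma for homotopy equivalences applies. Induction on the number of cells shows that the inclusion $X\subset\mathcal C_X$ is a homotopy equivalence.

In the cubical case, make the choices $\mathbb Z^n$-periodically for the whole lattice and keep the balls of the cells of $X$. There are finitely many local configurations up to translation, which gives the uniform bounds. ∎

**A feasible set that encodes a presentation.** Let $\langle x_1,\dots,x_q\mid r_1,\dots,r_q\rangle$ be a *balanced* presentation, that is, one with as many relators as generators. It is known that its 2-complex embeds in $\mathbb R^4$ up to homotopy (Stallings; see Dranishnikov and Repovš, 1993). We need an explicit lattice version.

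Let $\Gamma\subset\mathbb R^2$ consist of the boundaries of the squares $[j-1,j]\times[0,1]$ for $1\le j\le q$, together with an edge from $*=(-1,0)$ to the origin. Orient the top edge of square $j$ and label it $x_j$. The other edges form a spanning tree and receive the trivial label. Each $r_j$ is the label of a loop that visits $*$ only at its ends and has length $O(q(|r_j|+1))$.

Lift these loops to $H=\Gamma\times[0,L]$, rising by one unit between successive edges and using disjoint ranges of heights. A height $L=O(q\sum_j(|r_j|+1))$ suffices. The lifts are disjoint arcs that meet the line $\{*\}\times[0,L]$ only at their ends. Let $G$ be the union of this line and the arcs. With $Q=[-1,q]\times[0,1]\times[0,L]$, put
$$X=(H\times\{0\})\cup(G\times[0,1])\cup(Q\times\{1\})\subset\mathbb R^4. \tag{4}$$

Collapsing the box $Q\times\{1\}$ gives the mapping cone of $G\subset H$. Both $G$ and $H$ are homotopy equivalent to wedges of $q$ circles, and the inclusion sends the $j$th circle to $r_j$. Thus $X$ is homotopy equivalent to the presentation complex. A simply connected 2-complex of Euler characteristic one is contractible. Hence $X$ is contractible exactly when the group is trivial.

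The *area* of a word is the least number of conjugates of the $r_j^{\pm1}$ whose product equals it in the free group. Let $T_0=1$ and $T_{k+1}=2^{T_k}$. Lishak (2017, Theorem 2.3 in the arXiv version) constructs, for every large $k$, a presentation of the trivial group with three generators and three relators of total length $O(2^k)$ in which
$$\operatorname{Area}(x_1)>T_{k-1}. \tag{5}$$

**Theorem 9 (Tower of exponentials at a fixed tolerance).** *Let $n\ge4$. For every sufficiently large $k$ there is a family of at most $c_n2^k$ ellipsoids with margin $2^{-k}/c_n$ and contractible nerve such that every $(1/40)$-layer has Lipschitz constant at least $T_{k-2}$. Every polynomial $(1/40)$-layer has depth at least $T_{k-3}/2$.*

*Proof.* Form $X$ from the presentation in (5), so that $q=3$ and $L=O(2^k)$. Regard $X$ as a subset of $\mathbb R^n$. It has $O(L)$ cells. Apply Lemma 8, followed by the linear map $\Theta$ that divides the third coordinate by $10L$ and all other coordinates by $10$. This gives at most $c_nL$ ellipsoids in $\frac12\mathbb B$ with margin $1/(c_nL)$ and contractible union.

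Let $S$ be a $\Lambda$-Lipschitz $(1/40)$-layer and put $f=\Theta^{-1}\circ S\circ\Theta$. Then $f$ is $L\Lambda$-Lipschitz and takes values within $1/4$ of $X$. On $X$ it changes each coordinate other than the third by at most $1/4$.

*Labels.* We label the oriented edges of $X$ by elements of the free group. Edges of $H\times\{0\}$ inherit their labels by projection to $\Gamma$, and edges of $Q\times\{1\}$ have the trivial label. Removing the last edge of each arc leaves a spanning tree of $G$. For a vertex $a$ of $G$, give the edge from $(a,1)$ to $(a,0)$ the label of the tree path from $(*,0)$ to $a$. The boundary of every square of $X$ then has the trivial label, except for the three squares over the removed edges. Their labels are conjugates of the $r_j^{\pm1}$.

*A filling obtained from the layer.* Divide $D=[0,1]^2\times\{0\}^{n-2}$ into $J^2$ equal squares, with $J=\lceil8L\Lambda\rceil+1$. For each corner $z$, let $\hat f(z)$ be a lattice point nearest to $f(z)$.

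The images of the four corners of a small square lie at distance less than $1/2$ from a single point of $X$. Their rounded images are therefore vertices of the smallest cell containing that point. Join the rounded images of adjacent corners by a shortest lattice path, which stays in any cell containing both. Each small square now gives an edge loop of bounded length in one cell of $X$. Such a loop can be filled by a bounded number of squares of that cell, so its label has bounded area. The label of the loop corresponding to $\partial D$ is a product of conjugates of these $J^2$ labels. Its area is thus $O(J^2)$.

*The boundary label.* We have $\partial D\subset X$. For $z\in\partial D$ the fourth coordinate of $\hat f(z)$ is zero, so the boundary loop lies in $H\times\{0\}$. After projection to the first two coordinates, $\hat f$ fixes the four corners of $D$. It sends every grid point on a side of $D$ to an endpoint of that side. The projected loop therefore runs once around the first square of $\Gamma$, possibly with backtracking, and its label is $x_1^{\pm1}$.

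By (5), $T_{k-1}=O((1+2^k\Lambda)^2)$. This gives $\Lambda\ge T_{k-2}$ for large $k$.

Finally, a polynomial map $\mathbb B\to\mathbb B$ of degree $d$ is $d^2$-Lipschitz by Markov's inequality on the ball (Kellogg, 1928). A layer of depth $N$ must therefore satisfy $4^N\ge T_{k-2}=2^{T_{k-3}}$. ∎

### 3.3 Undecidability and the absence of a computable depth bound

Contractibility of finite complexes is undecidable by work of Novikov (see Tancer, 2016). We need complexes that lie in a space of low dimension.

**Lemma 10 (Contractibility in five dimensions).** *No algorithm decides whether a finite complex of rational simplices in $\mathbb R^5$ is contractible.*

*Proof.* We use three published results.

- From a finitely presented group and a word in it, one can compute a finitely presented group that receives a homomorphism from the first and is normally generated by the image of the word. The homomorphism is injective if the word is nontrivial (Miller, 1992, Lemma 3.6).
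- Every finitely presented group with $H_1=H_2=0$ is the fundamental group of a smooth homology 5-sphere (Kervaire, 1969, Theorem 1).
- Every smooth homology 4-sphere bounds a compact contractible smooth manifold (Kervaire, 1969, Theorem 3).

Let $B$ be a finitely presented group with unsolvable word problem. Let $A=\langle a,b\mid a^3=b^5=(ab)^2\rangle$ be the binary icosahedral group. Its presentation complex $Y$ is acyclic, so $H_1(A)=H_2(A)=0$. For a word $\xi$ in $B$, apply the first result to the commutator $[\xi,a]$ in the free product $B*A$. The resulting group $B_\xi$ is trivial exactly when $\xi=1$. It is normally generated by the image of $A$ and is therefore perfect.

Its universal central extension $\tilde B_\xi$ is finitely presented and has $H_1=H_2=0$. The kernel of the extension is finitely generated. The map $A\to B_\xi$ lifts to $\tilde B_\xi$, because every central extension of $A$ splits. The quotient of $\tilde B_\xi$ by the normal closure of the image of the lift is abelian and perfect, hence trivial.

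Take a homology 5-sphere with fundamental group $\tilde B_\xi$. By general position, embed $Y$ in it so as to induce the lift. Let $W$ be the closed complement of a regular neighborhood of $Y$. By duality, $W$ is acyclic and $\partial W$ is a homology 4-sphere. Since $Y$ has codimension three, the map $\pi_1(\partial W)\to\pi_1(W)$ is the lift $A\to\tilde B_\xi$.

Piecewise linear 4-manifolds are smoothable, so we can glue a contractible manifold to $W$ along $\partial W$. The result is a simply connected homology 5-sphere, which is piecewise linearly homeomorphic to $\mathbb S^5$ by the generalized Poincaré theorem. Hence $W$ embeds as a polyhedron in $\mathbb R^5$. A small perturbation makes its vertices rational.

It remains to find such a complex from $\xi$. Search for an acyclic rational complex in $\mathbb R^5$, together with finitely many central elements of its fundamental group such that the quotient by them is isomorphic to $B_\xi$. Acyclicity is decidable, and centrality and isomorphism have finite certificates. The search terminates because $W$ exists.

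If $B_\xi$ is trivial, the fundamental group of the complex found is abelian and perfect, so the complex is contractible. Otherwise the complex is not simply connected. Deciding contractibility would thus solve the word problem in $B$. ∎

A preprint from December 2026 (arXiv:2612.23192) states the following theorem.

> **(U)** No algorithm decides whether a finite two-dimensional simplicial complex is contractible.

We have not checked its proof. We use it only for the case $n=4$ of the next result.

**Theorem 11 (No decision procedure and no computable depth).** *Fix $n\ge5$, or $n=4$ given (U). The input is a finite family of rational balls in $\frac12\mathbb B$ together with a rational margin $\delta$.*

*(a) No algorithm decides whether a blending rule exists.*

*(b) No total computable function of the input bounds the least depth of a polynomial $(\delta/2)$-layer for all inputs with contractible nerve. The same holds for the least Lipschitz constant of a $(\delta/4)$-layer.*

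*Proof.* The requirements on the balls in the proof of Lemma 8, and the margin condition, are first-order statements over the reals. They are decidable (Tarski, 1951), so a suitable family and a margin can be found by search and then rescaled. For $n\ge5$, part (a) now follows from Lemma 10 and Theorem 3.

For $n=4$, note that a contractible 2-complex is connected and has Euler characteristic one. For any 2-complex with these two properties, collapsing a spanning tree gives a balanced presentation. Formula (4) turns it into a homotopy equivalent cubical complex in $\mathbb R^4$. Thus (U) gives (a).

A computable bound on the depth gives a computable bound on the degree. The existence of a polynomial $(\delta/2)$-layer of bounded degree is again a first-order statement over the reals. By Theorem 3, deciding this statement would decide contractibility, which contradicts (a). A computable Lipschitz bound for a $(\delta/4)$-layer would give such a degree bound by Lemma 1(b) with $\eta=\delta/4$. ∎

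**Remark 12 (The cost of continuity).** The Lipschitz bounds in Theorems 9 and 11 do not depend on the architecture. They apply equally to a continuous filter defined by an optimization problem. A discontinuous filter for the same sets only has to project onto each ellipsoid and select the nearest result. The lower bounds therefore measure the cost of replacing this selection by a continuous map.

## 4 Conclusion

The safety layers of overlapping ellipsoids can be blended continuously exactly when the nerve is contractible. For a fixed nerve, an exactly feasible polynomial layer has size linear in the number of outputs and logarithmic in the inverse margin and tolerance. For a chain of ellipsoids the layer has a closed form.

With at most three outputs, every contractible family has a layer of logarithmic depth and polynomial size. From four outputs on, no elementary function of the inverse margin bounds the depth, even at a fixed tolerance. From five outputs on, and from four given (U), no computable function does. A design with a practical worst-case depth guarantee in these dimensions must therefore restrict the feasible sets or the proposals, or allow switching.

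We have not optimized the exponent in Theorem 7. It also remains open which classes of nerves, beyond simple ones such as chains, admit layers of size polynomial in both the number of ellipsoids and the dimension.
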